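\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian Minimax Estimation under Model Uncertainty:\\
Shadow Prices for Nonconvex Quadratic Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
We estimate a $p$-dimensional Gaussian mean, with known covariance and quadratic loss, under $q$ candidate restrictions that may be false. Each restriction is a polynomial of degree at most two. No convexity, rank or conditioning assumption is made. We attach a ridge-type rule to each vector of shadow prices and average these rules by a Stein-type criterion. At every parameter value, the resulting risk exceeds the minimax risk of an oracle who knows the exact violation of every restriction by at most $C\kappa q\log p$. Here $C$ is an absolute constant, and $\kappa$ is the largest eigenvalue of the product of the loss and covariance matrices. One estimator is therefore minimax, up to this additive term, for all tolerance regions at once. This extends Pinsker's theorem to nonconvex quadratic systems. The order $q\log p$ cannot be improved when $4\le q\le p^{1-\epsilon}$, with $\epsilon>0$ fixed and $p$ large. With four restrictions, one of them cubic, an excess risk of order $\sqrt p$ can be unavoidable.

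\noindent Keywords: model uncertainty; nonlinear restrictions; shadow prices; ridge penalties; Pinsker's theorem; model averaging.\\
\noindent JEL codes: C13, C44, C52, C61.
\end{abstract}

\section{Introduction}

Economic theory supplies restrictions $g(\theta)=0$ that are often nonlinear and rarely exact. \citet{LM} propose to impose them softly, through $g(\theta)'\Sigma^{-1}g(\theta)\le c$. They choose the tolerance $c$ by a Stein-type risk criterion and measure the relevance of each restriction by its individual shadow price. Their theory concerns consistency and limit distributions in fixed dimension, under a rank condition on the Jacobian of $g$.

A basic question about this program remains. Can shadow prices and ridge penalties, chosen from the data, extract all the information that the restrictions contain? For nonlinear restrictions there are reasons for doubt. The restricted set may be nonconvex, singular or disconnected, so Lagrangian duality can fail. The researcher also does not know which restrictions are false, or by how much.

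We show that the answer is yes for every system of quadratic restrictions, up to a remainder whose order we determine. Let $Y\sim N(\theta,\Omega)$ in $\R^p$ with $\Omega$ known, and let the loss be quadratic with weight matrix $W$. Our benchmark is an oracle who is told the whole vector $g(\theta)\in\R^q$ and may use any estimator. We construct an average $\hat\theta$ of ridge-type rules, indexed by shadow prices, such that
\begin{equation}\label{eq:intro}
\text{risk of $\hat\theta$ at $\theta$}\;\le\;
\text{minimax risk over }\{x:g(x)=g(\theta)\}\;+\;C\kappa\,q\log p
\end{equation}
for every $\theta\in\R^p$. Here $\kappa$ is the largest eigenvalue of $W\Omega$. The constant $C$ is absolute, so it does not depend on the coefficients of $g$. For comparison, when $W=\Omega^{-1}$ we have $\kappa=1$, the unrestricted risk is $p$, and one quadratic restriction can remove all of it.

The leading constant in \eqref{eq:intro} is one. Hence $\hat\theta$ attains the exact minimax risk, up to the remainder, for every tolerance $c$ and every credibility matrix $\Sigma$ simultaneously. The same holds for every other set described through $g$. If only $k$ of the $q$ restrictions are informative, the remainder falls to $C\kappa k\log(pq/k)$. We also obtain a formula for the minimax risk in terms of prices.

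The main difficulty is the lower bound for the oracle. It calls for a nearly least favorable prior on the solution set of $q$ arbitrary quadratic equations. The classical device of slightly shrinking a Gaussian prior is not available on such a set. We instead let the prices adjust to each draw of the Gaussian vector. Brouwer's theorem provides prices at which the draw satisfies the restrictions to any accuracy. At those prices, the risk of the matching ridge rule is automatically at least the value that we need. Finally, only $p^{O(q)}$ price vectors are statistically distinct, so revealing the prices lowers the Bayes risk by only $O(q\log p)$.

The result has sharp limits. For $4\le q\le p/2$, some quadratic systems force a remainder of order $q\log(p/q)$. One cubic restriction among four can force order $\sqrt p$, and one quartic among two can force order $p$. Our results concern point estimation in the Gaussian model. The constant $C$ from our proof is large, and $\hat\theta$ averages up to $p^{O(q)}$ rules, so we make no claim about small problems or computational efficiency.

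Section 1.1 reviews earlier work. Section 2 sets up the model and the priced rules, and Section 3 states the theory. Section 4 extends it to regressions of arbitrary rank. Section 5 gives examples, and Section 6 concludes. Proofs are collected in the Appendix.

\subsection{Related literature}

\paragraph{Minimax estimation under restrictions.}
\citet{Pinsker} proved that linear rules are asymptotically exactly minimax over ellipsoids, using Gaussian priors. \citet{DLM} showed that they lose at most a factor $1.25$ over orthosymmetric, quadratically convex sets. The closest general result is that of \citet{JN}. For convex symmetric sets, such as intersections of concentric ellipsoids, they build a linear rule from one multiplier per constraint. They prove it minimax up to a logarithmic \emph{factor}, for arbitrary design and quadratic loss. Our filter \eqref{eq:filter} is their program with the multipliers held fixed. Unions of such sets are treated by \citet{JN2}, and \citet{Neykov} finds the minimax risk over bounded convex sets up to a constant factor. We allow indefinite forms, linear terms and equalities, and our error is additive. It improves on a multiplicative bound when the minimax risk is large relative to $\kappa q\log p$. We know of no earlier result with leading constant one for general nonconvex quadratic systems, even when $g(\theta)$ is known.

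\paragraph{Adaptation to unknown misspecification.}
The estimator of \citet{JS} mimics an oracle who knows $|\theta|^2$; see \citet{Beran} and \citet{Dicker}. The matrix version of \citet{EM} does the same for a Gram matrix; see also \citet{Matsuda}. In both cases the oracle's set is the orbit of a group that preserves the problem. Inequality \eqref{eq:intro} shows that this symmetry is not needed. Sharp adaptation over families of ellipsoids goes back to \citet{EP}; see \citet{CGPT}. \citet{AKS} compare with an oracle who knows a bound on the misspecification, for a scalar target.

\paragraph{Tools.}
Lemma \ref{lem:agg} is a weighted-loss version of the aggregation theorem of \citet{Bellec}, which builds on \citet{DRXZ}. Splitting an observation by adding noise is a device used by \citet{Nemirovski}. We count price vectors with the bound of \citet{Warren}, and we bound a selection effect by an entropy, as in \citet{RZ}. Hidden convexity of quadratic systems is a classical subject \citep{Barvinok,PT}, and \citet{AL} study their topology through the space of multipliers. The new ingredient is the fixed-point construction of the prior in Theorem \ref{thm:lower}.

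\section{Theory framework}\label{sec:frame}

\begin{assumption}[Gaussian model]\label{as:model}
We observe $Y\sim N(\theta,\Omega)$, where $\theta\in\R^p$, $p\ge2$, and $\Omega\succ0$ is known. The risk of an estimator $\delta$ is $R(\delta,\theta)=\E|\delta(Y)-\theta|_W^2$, where $|x|_W^2=x'Wx$ and $W\succeq0$ is known and nonzero.
\end{assumption}

\begin{assumption}[Quadratic restrictions]\label{as:quad}
Each coordinate of $g:\R^p\to\R^q$ is a known polynomial of degree at most two.
\end{assumption}

One may think of $Y$ as the unrestricted least squares estimator. Let $\kappa$ be the largest eigenvalue of $W\Omega$, and let
$\M(S)=\inf_\delta\sup_{\theta\in S}R(\delta,\theta)$
be the minimax risk over $S$ among all estimators. For nonempty $J\subset\{1,\dots,q\}$, define
\[
S_J(\theta)=\{x\in\R^p:\ g_j(x)=g_j(\theta)\text{ for all }j\in J\}.
\]
This is the parameter set of an oracle who knows the violations of the restrictions in $J$. We omit the subscript when $J=\{1,\dots,q\}$. Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. The letters $C$ and $c_1$ denote positive absolute constants, and $C$ may change between occurrences.

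\paragraph{Normalization.}
Unless a statement refers to Assumption \ref{as:model}, we work with
\begin{equation}\label{eq:norm}
\Omega=I,\qquad p^{-1}I\preceq W\preceq I.
\end{equation}
Appendix \ref{pf:main} reduces the general case to this one.

\paragraph{Shadow prices.}
In \citet{LM}, the restrictions enter the first-order condition through a multiple of $\Sigma^{-1}g$. Up to sign, the coordinates of that vector are the individual shadow prices. We denote a vector of individual prices by $\lambda$ and let it range over all of $\R^q$. Write
\[
\lambda'g(x)=x'Q_\lambda x+2b_\lambda'x+\lambda'g(0),
\]
where the symmetric matrix $Q_\lambda$ and the vector $b_\lambda$ are linear in $\lambda$. Put
\[
s_\lambda(x)=Q_\lambda x+b_\lambda,\qquad
\Gamma_\lambda=(Q_\lambda^2+p^{-4}I)^{-1/2}.
\]
Thus $s_\lambda$ is half the gradient of $\lambda'g$, and $\Gamma_\lambda^{-1}$ is the absolute value of $Q_\lambda$ with a small floor. We shall use
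\begin{equation}\label{eq:Gamma}
0\prec\Gamma_\lambda\preceq p^2I,\qquad
Q_\lambda\preceq\Gamma_\lambda^{-1},\qquad
\|Q_\lambda\Gamma_\lambda\|\le1.
\end{equation}

\paragraph{From prices to ridge penalties.}
For $\Gamma\succ0$, let $B(\Gamma)$ be the unique solution of
\begin{equation}\label{eq:filter}
v(\Gamma)=\min_{B\in\R^{p\times p}}\ \|W^{1/2}(I-B)\|_F^2
\quad\text{s.t.}\quad B'WB\preceq\Gamma^{-1}.
\end{equation}
This minimizes the variance of the rule $y-B(y-m)$, subject to its squared bias at each $x$ being at most $(x-m)'\Gamma^{-1}(x-m)$. With $B_\lambda=B(\Gamma_\lambda)$ and $v_\lambda=v(\Gamma_\lambda)$, define the \emph{priced rule} and its \emph{risk proxy} by
\begin{align}
\delta_\lambda(y)&=y-B_\lambda Q_\lambda\Gamma_\lambda^2\,s_\lambda(y),\label{eq:rule}\\
r(\lambda,\theta)&=v_\lambda+s_\lambda(\theta)'\Gamma_\lambda s_\lambda(\theta).\label{eq:proxy}
\end{align}
If $Q_\lambda$ is invertible and the floor is ignored, $\delta_\lambda$ is a generalized ridge rule that shrinks toward the stationary point of $\lambda'g$. That point may be a saddle point.

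When $W=I$, the matrix $B_\lambda$ is Pinsker's filter. If $\nu_i$ are the eigenvalues of $\Gamma_\lambda^{-1}$ and $s_i$ are the coordinates of $s_\lambda(\theta)$ in its eigenbasis, then
\begin{equation}\label{eq:explicit}
r(\lambda,\theta)=\sum_{i=1}^p\Big\{(1-\sqrt{\nu_i})_+^2+s_i^2/\nu_i\Big\}.
\end{equation}
Let $r_J(\theta)$ be the infimum of $r(\lambda,\theta)$ over price vectors supported in $J$. Taking $\lambda=0$ shows that $r_J(\theta)\le p$.

\section{Finite-sample theory}

We first study the priced rules. We then show that no oracle does much better than the best price vector, and that the data can find a combination almost as good as that vector. Assumption \ref{as:quad} is maintained, except in Theorem \ref{thm:sharp}(b) and (c).

\subsection{Inner theory for fixed prices}

\begin{lemma}[The ridge filter]\label{lem:filter}
Assume \eqref{eq:norm}, let $0\prec\Gamma\preceq p^2I$, and put $B=B(\Gamma)$.
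\begin{enumerate}
\item[(a)] $B=(I+A)^{-1}$ for a symmetric matrix $A\succeq0$ with $\|I+A\|\le p$, and
\[
H:=A^{1/2}\Gamma^{-1}A^{1/2}=A^{1/2}BWBA^{1/2}\preceq I/4.
\]
\item[(b)] If $0\prec\tilde\Gamma\preceq p^2I$ and $\|\Gamma-\tilde\Gamma\|\le\epsilon\le1$, then replacing $\Gamma$ by $\tilde\Gamma$ changes each of $B$, $A^{1/2}$, $H$ and $v$ by at most $p^3\epsilon^{1/4}$ in norm.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} See Appendix \ref{pf:filter}.

\medskip
We write $A_\lambda$ and $H_\lambda$ for the matrices that correspond to $\Gamma_\lambda$.

\begin{proposition}[Risk at fixed prices]\label{prop:fixed}
Under \eqref{eq:norm}, $R(\delta_\lambda,\theta)\le r(\lambda,\theta)+3$ for all $\lambda$ and $\theta$.
\end{proposition}

\noindent\textbf{Proof.} See Appendix \ref{pf:fixed}.

\medskip
Prices are unbounded, and the rules may be arbitrarily sensitive to them. Nevertheless, few price vectors differ in a way that matters.

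\begin{lemma}[Counting price vectors]\label{lem:net}
Fix $a\in\R^p$ and a set $J$ of $k\ge1$ restrictions. Let $u_\lambda$ be either of the maps $\Gamma_\lambda^2s_\lambda(a)$ and $Q_\lambda\Gamma_\lambda^2s_\lambda(a)$. Let $\Lambda$ be any set of price vectors supported in $J$ on which $|u_\lambda|\le p^4$. Then there is $\mathcal N\subset\Lambda$ with $|\mathcal N|\le p^{137k}$ such that every $\lambda\in\Lambda$ has some $\tilde\lambda\in\mathcal N$ with
\[
\|\Gamma_\lambda-\Gamma_{\tilde\lambda}\|\le p^{-60},\qquad
|u_\lambda-u_{\tilde\lambda}|\le p^{-60}.
\]
\end{lemma}

\noindent\textbf{Proof.} See Appendix \ref{pf:net}.

\subsection{A lower bound for the oracle}

\begin{theorem}[Prices exhaust the information in the restrictions]\label{thm:lower}
Under \eqref{eq:norm} and Assumption \ref{as:quad}, for every $\theta$ and every nonempty $J$,
\[
\M(S_J(\theta))\ \ge\ r_J(\theta)-C|J|\log p.
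\]
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{pf:lower}.

\begin{remark}[Interpretation of the prior]
Each price vector defines a Gaussian prior with covariance $A_\lambda$. For each standard normal draw, the proof finds $\lambda$ such that the resulting point $x$ satisfies $g(x)-g(\theta)=\eta\lambda$, with $\eta$ arbitrarily small. Prices are thus proportional to violations, as individual shadow prices are when $\Sigma=I$. Degree two matters because $\lambda'g$ then has a convex quadratic majorant that touches it at $\theta$ and whose curvature does not depend on $\theta$.
\end{remark}

\subsection{Stein-type averaging over prices}

Consider finitely many affine rules $\delta_i(y)=y-M_iy+d_i$, with weights $\pi_i>0$ that sum to at most one. For $\omega$ in the simplex, put $\delta_\omega=\sum_i\omega_i\delta_i$. With all rules evaluated at the data $y$, let $\hat\omega$ minimize
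\begin{equation}\label{eq:crit}
\widehat R(\omega)=|y-\delta_\omega|_W^2
+\sum_i\omega_i\Big\{-2\sigma^2\tr(WM_i)+\tfrac12|\delta_i-\delta_\omega|_W^2+36\sigma^2\log\frac1{\pi_i}\Big\}.
\end{equation}
Up to a constant, this is Stein's unbiased risk estimate plus two penalties.

\begin{lemma}[Averaging affine rules]\label{lem:agg}
If the data are $N(\theta,\sigma^2I)$, $0\prec W\preceq I$ and $\|M_i\|\le1$ for all $i$, then
\[
\E|\delta_{\hat\omega}-\theta|_W^2\le
\min_i\big\{\E|\delta_i-\theta|_W^2+36\sigma^2\log(1/\pi_i)\big\}.
\]
\end{lemma}

\noindent\textbf{Proof.} See Appendix \ref{pf:agg}.

\paragraph{The estimator $\hat\theta$.}
Because $\theta$ is unbounded, a rough pilot is used to choose the candidate prices.
\begin{enumerate}
\item Draw an independent $\zeta\sim N(0,I)$. Put $Y_1=Y-\zeta/\sqrt p$, and let $a$ be $Y+\sqrt p\,\zeta$ rounded to $\mathbb Z^p$.
\item For each nonempty $J$, apply Lemma \ref{lem:net} with $u_\lambda=Q_\lambda\Gamma_\lambda^2s_\lambda(a)$ and the largest admissible $\Lambda$. Add $\lambda=0$ and call the result $\mathcal N_J(a)$. These lists are fixed in advance for each $a\in\mathbb Z^p$. Give each entry of $\mathcal N_J(a)$ the weight
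$\{2^{|J|}\binom q{|J|}|\mathcal N_J(a)|\}^{-1}$.
\item Average the rules $\delta_\lambda$ from all the lists by \eqref{eq:crit}, with data $Y_1$ and $\sigma^2=1+1/p$. Let $\hat\theta$ be the conditional expectation of the result given $Y$.
\end{enumerate}

\begin{theorem}[The cost of estimating prices]\label{thm:upper}
Under \eqref{eq:norm} and Assumption \ref{as:quad}, for every $\theta$ and every nonempty $J$,
\[
R(\hat\theta,\theta)\le r_J(\theta)+C|J|\log(pq/|J|).
\]
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{pf:upper}.

\subsection{Minimaxity for all tolerances}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions \ref{as:model} and \ref{as:quad}, there is an estimator $\hat\theta$, constructed from $(g,\Omega,W)$ alone, such that for every $\theta\in\R^p$,
\[
R(\hat\theta,\theta)\le
\min_{J\ne\emptyset}\Big\{\M(S_J(\theta))+C\kappa\,|J|\log\frac{pq}{|J|}\Big\}.
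\]
In particular, $R(\hat\theta,\theta)\le\M(S(\theta))+C\kappa q\log p$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{pf:main}.

\begin{corollary}[A Pinsker theorem without convexity]\label{cor:pinsker}
Under the same assumptions, let $\mathcal T\subset\R^q$ be any set for which $\Theta=\{\theta:g(\theta)\in\mathcal T\}$ is nonempty. Then
\[
\sup_{\theta\in\Theta}R(\hat\theta,\theta)\le\M(\Theta)+C\kappa q\log p.
\]
Under \eqref{eq:norm}, moreover,
\begin{equation}\label{eq:formula}
\Big|\M(\Theta)-\sup_{\theta\in\Theta}\inf_{\lambda\in\R^q}r(\lambda,\theta)\Big|\le Cq\log p.
\end{equation}
\end{corollary}

\noindent\textbf{Proof.} See Appendix \ref{pf:main}.

\begin{remark}[Tolerance and credibility]
The choice $\mathcal T=\{t:t'\Sigma^{-1}t\le c\}$ gives the feasible set of \citet{LM}. Our estimator uses neither $c$ nor $\Sigma$. Along any sequence of problems in which $\kappa q\log p=o(\M(\Theta))$, its maximum risk is $(1+o(1))\M(\Theta)$. The statement concerns $\hat\theta$ and not constrained least squares, which can miss the minimax rate even on convex sets \citep{Chatterjee}.
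\end{remark}

\subsection{Sharpness}

\begin{theorem}[The remainder and the degree]\label{thm:sharp}
Let $\Omega=W=I$, and define the least possible excess risk by
\[
\Delta(g)=\inf_\delta\sup_{\theta\in\R^p}\{R(\delta,\theta)-\M(S(\theta))\}.
\]
\begin{enumerate}
\item[(a)] For $4\le q\le p/2$, some $g$ satisfying Assumption \ref{as:quad} has $\Delta(g)\ge q\log(p/q)/80$.
\item[(b)] For $p\ge3$, some $g$ with one linear, two quadratic and one cubic coordinate has $\Delta(g)\ge c_1\sqrt p$.
\item[(c)] Some $g$ with one linear and one quartic coordinate has $\Delta(g)\ge p/7$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{pf:sharp}.

\medskip
Pinsker's theorem uses one fixed linear rule. Without convexity, prices have to depend on the data even when the restrictions are known to hold exactly.

\begin{proposition}[Fixed prices do not suffice]\label{prop:gap}
Let $\Omega=W=I$ and $p=2n+1$. There are three quadratic restrictions whose zero set $S$ has $\M(S)\le n+C\log p$, while every affine estimator has maximum risk at least $2n-1$ on $S$.
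\end{proposition}

\noindent\textbf{Proof.} See Appendix \ref{pf:gap}.

\medskip
By Proposition \ref{prop:fixed}, the supremum and infimum in \eqref{eq:formula} therefore cannot be exchanged.

\section{Extension: regressions of arbitrary rank}

Theorem \ref{thm:main} involves no condition number, so it survives the limit in which some directions are not observed at all. This covers regressions with more coefficients than observations. The estimator is obtained by a limiting argument and is not explicit.

\begin{theorem}[Prediction risk]\label{thm:reg}
Let $y\sim N(X\theta,\sigma^2I_n)$, where $\sigma>0$ is known, $X$ is any fixed $n\times p$ matrix and $p\ge2$. Use the loss $|\hat\mu-X\theta|^2$, and let $\M_X$ denote the corresponding minimax risk. Under Assumption \ref{as:quad}, there is an estimator $\hat\mu$ such that, for all $\theta$,
\[
\E|\hat\mu-X\theta|^2\le
\min_{J\neq\emptyset}\Big\{\M_X(S_J(\theta))+C\sigma^2|J|\log\frac{pq}{|J|}\Big\}.
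\]
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{pf:reg}.

\section{Examples}

The number $q$ counts the quadratic functions needed to describe a tolerance region. It can be much smaller than the number of restrictions that a theory implies.

\paragraph{Competing linear theories.}
Suppose that theory $j$ states $L_j\theta=\ell_j$, with any number of rows, and put
$g_j(\theta)=(L_j\theta-\ell_j)'\Sigma_j^{-1}(L_j\theta-\ell_j)$.
Each theory counts once. The theories may overlap or contradict one another. Corollary \ref{cor:pinsker} covers nonconvex hypotheses such as ``at least half of the theories hold up to tolerance $c$.''

\paragraph{Proportional coefficient vectors.}
Let $\theta=(\alpha,\beta)\in\R^n\times\R^n$. The reduced form of an instrumental variables model with $n$ valid instruments makes $\alpha$ and $\beta$ linearly dependent. This gives the nonlinear restrictions $\alpha_i\beta_j=\alpha_j\beta_i$, whose Jacobian vanishes at the origin. With equal credibility, the tolerance region is
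\[
\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)^2=|\alpha|^2|\beta|^2-(\alpha'\beta)^2\le c.
\]
It is described by $g=(|\alpha|^2,\alpha'\beta,|\beta|^2)$, so $q=3$. Thus one estimator of the reduced form is within $C\kappa\log(2n)$ of minimax for all $c\ge0$. The known covariance $\Omega$ is arbitrary, and no rotational invariance is required.

\section{Conclusion}

In the Gaussian model, data-driven shadow prices and ridge penalties recover the information in any system of quadratic restrictions, up to an additive $C\kappa q\log p$ in risk. Nonconvexity, singularities and ignorance of the violations are all absorbed in this term. The conclusion fails at degree three.

Three questions remain open here. The first is whether $q\log(ep/q)$ is the correct order when $q$ is close to $p$. The second is whether the prices can be searched efficiently when $q$ grows. The third is whether a version holds for non-Gaussian M-estimation with estimated covariance and growing dimension.

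\newpage
\appendix
\setcounter{equation}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Appendix}

We use two published facts.
\begin{enumerate}
\item[(F1)] For positive semidefinite $U$ and $V$, $\|U^{1/2}-V^{1/2}\|\le\|U-V\|^{1/2}$ \citep[Theorem X.1.1]{Bhatia}.
\item[(F2)] A list of $m\ge k$ real polynomials of degree at most $d\ge1$ in $k$ variables realizes at most $(8edm/k)^k$ sign patterns in $\{-,0,+\}^m$ \citep{Warren,GJ}. For $m<k$ there are at most $3^k$ patterns, so the bound $(8edm)^k$ holds in all cases.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:filter}}\label{pf:filter}

\paragraph{Part (a).}
Put $D=W^{1/2}B$. Problem \eqref{eq:filter} is the Frobenius projection of $W^{1/2}$ onto the compact convex set
\[
\{D:D'D\preceq\Gamma^{-1}\}=\{D:D\Gamma D'\preceq I\},
\]
so its solution is unique. The map $D\mapsto D'D$ is convex in the semidefinite order, and $D=0$ is strictly feasible. The Karush--Kuhn--Tucker conditions therefore give a symmetric $A\succeq0$ with
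\[
D(I+A)=W^{1/2},\qquad \tr\{A(\Gamma^{-1}-D'D)\}=0.
\]
The first equation gives $B=(I+A)^{-1}$. The second gives $A^{1/2}(\Gamma^{-1}-BWB)A^{1/2}=0$, since this matrix is positive semidefinite with zero trace. Hence the two expressions for $H$ agree, and $H\preceq A(I+A)^{-2}\preceq I/4$. If $x$ is a unit eigenvector of $A$ with eigenvalue $\alpha>0$, then
\[
p^{-2}\le x'\Gamma^{-1}x=x'Wx/(1+\alpha)^2\le(1+\alpha)^{-2}.
\]
Thus $\|I+A\|\le p$.

\paragraph{Part (b).}
By (a), $D$ and $W^{1/2}-D$ have operator norm at most $1$ and Frobenius norm at most $\sqrt p$. The same holds with tildes. So, with $\tau=(1+\epsilon)^{-1/2}\ge1-\epsilon/2$, the matrix $\tau\tilde D$ is feasible for $\Gamma$ and $\tau D$ is feasible for $\tilde\Gamma$. The projection inequalities are
\[
\langle W^{1/2}-D,\tau\tilde D-D\rangle\le0,\qquad
\langle W^{1/2}-\tilde D,\tau D-\tilde D\rangle\le0.
\]
Adding them gives
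\[
\|D-\tilde D\|_F^2\le(1-\tau)\{\langle W^{1/2}-D,\tilde D\rangle+\langle W^{1/2}-\tilde D,D\rangle\}\le p\epsilon.
\]
It follows that $|v-\tilde v|\le2p\sqrt\epsilon$ and $\|B-\tilde B\|\le p\sqrt\epsilon$. Since $A-\tilde A=B^{-1}(\tilde B-B)\tilde B^{-1}$, fact (F1) gives $\|A^{1/2}-\tilde A^{1/2}\|\le p^{3/2}\epsilon^{1/4}$. Finally, $H=(DA^{1/2})'(DA^{1/2})$ and $\|DA^{1/2}\|\le1/2$, so
\[
\|H-\tilde H\|\le\|DA^{1/2}-\tilde D\tilde A^{1/2}\|\le p\sqrt\epsilon+p^{3/2}\epsilon^{1/4}.
\]
Each of the four bounds is at most $p^3\epsilon^{1/4}$, because $p\ge2$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pf:fixed}

Drop the subscript $\lambda$ and write $s=s_\lambda(\theta)$. The matrices $Q$ and $\Gamma$ commute, and $Q^2\Gamma^2=I-p^{-4}\Gamma^2$. Since $BWB\preceq\Gamma^{-1}$, the squared bias is
\[
|BQ\Gamma^2s|_W^2\le s'Q^2\Gamma^3s\le s'\Gamma s.
\]
The linear part of $\delta_\lambda$ is $I-B+p^{-4}B\Gamma^2$. We have
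\[
\|p^{-4}W^{1/2}B\Gamma^2\|\le p^{-4}\|W^{1/2}B\Gamma^{1/2}\|\,\|\Gamma\|^{3/2}\le p^{-1}.
\]
As $v\le p$, the variance is at most $(\sqrt v+p^{-1/2})^2\le v+3$. \qed

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}

Let $f_0(\lambda)=\det(Q_\lambda^2+p^{-4}I)>0$. By Cramer's rule, each of the $p^2+p$ entries of $\Gamma_\lambda^2$ and $u_\lambda$ equals $f/f_0$ for a polynomial $f$. Both $f$ and $f_0$ have degree at most $2p$ in the $k$ free coordinates of $\lambda$. On $\Lambda$, all these entries lie in $[-p^4,p^4]$.

Form the polynomials $f-tf_0$, where $t$ runs over the multiples of $p^{-121}$ in that interval. There are at most $p^{130}$ of them. By (F2), they realize at most $(16ep^{131})^k\le p^{137k}$ sign patterns. Let $\mathcal N$ contain one element of $\Lambda$ for each pattern realized on $\Lambda$.

Two price vectors with the same pattern have all entries within $p^{-121}$ of each other. Hence $\|\Gamma_\lambda^2-\Gamma_{\tilde\lambda}^2\|$ and $|u_\lambda-u_{\tilde\lambda}|$ are at most $p^{-120}$. Now apply (F1). \qed

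\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Discard the restrictions outside $J$, so that $q=|J|$. Translating the parameter and subtracting $g(\theta)$ from $g$ change neither side of the inequality. We may therefore take $\theta=0$ and $g(0)=0$. Write
\[
S=\{x:g(x)=0\},\qquad m_\lambda=-\Gamma_\lambda b_\lambda,\qquad
\beta_\lambda=b_\lambda'\Gamma_\lambda b_\lambda=m_\lambda'\Gamma_\lambda^{-1}m_\lambda.
\]
Then $r^*:=r_J(0)=\inf_\lambda(v_\lambda+\beta_\lambda)\le p$. Let $\Lambda=\{\lambda:\beta_\lambda\le p^2\}$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:bounds}
|m_\lambda|\le p^2,\qquad|\Gamma_\lambda^2b_\lambda|\le p^4\qquad(\lambda\in\Lambda).
\end{equation}

\paragraph{Step 1: Prices that clear the restrictions.}
Fix $z\in\R^p$ with $|z|\le p$, and define
\[
x(\lambda,z)=m_\lambda+A_\lambda^{1/2}z.
\]
This is continuous in $\lambda$ by Lemma \ref{lem:filter}(b). For $\lambda\in\Lambda$, its norm is at most $2p^2$. Since $Q_\lambda\preceq\Gamma_\lambda^{-1}$, every $x$ satisfies
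\[
\lambda'g(x)\le x'\Gamma_\lambda^{-1}x+2b_\lambda'x
=(x-m_\lambda)'\Gamma_\lambda^{-1}(x-m_\lambda)-\beta_\lambda.
\]
By Lemma \ref{lem:filter}(a), for all $\lambda\in\R^q$,
\begin{equation}\label{eq:key}
\lambda'g(x(\lambda,z))\le z'H_\lambda z-\beta_\lambda,\qquad z'H_\lambda z\le p^2/4.
\end{equation}

Let $\eta>0$. By \eqref{eq:key}, the continuous map $\lambda\mapsto\eta\lambda-g(x(\lambda,z))$ has positive inner product with $\lambda$ on a large sphere. Brouwer's theorem implies that it has a zero. At that zero,
\[
0\le\eta|\lambda|^2=\lambda'g(x(\lambda,z))\le z'H_\lambda z-\beta_\lambda.
\]
This has three consequences:
\begin{equation}\label{eq:three}
\lambda\in\Lambda,\qquad
v_\lambda+z'H_\lambda z\ge v_\lambda+\beta_\lambda\ge r^*,\qquad
|g(x(\lambda,z))|^2=\eta^2|\lambda|^2\le\eta p^2/4.
\end{equation}
The function $|g|$ is bounded away from zero on the compact set $\{x:|x|\le2p^2,\ \dist(x,S)\ge p^{-10}\}$. Taking $\eta$ small, we therefore also obtain
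\begin{equation}\label{eq:near}
\dist(x(\lambda,z),S)\le p^{-10}.
\end{equation}

\paragraph{Step 2: Finitely many prices suffice.}
By \eqref{eq:bounds}, Lemma \ref{lem:net} applies to $\Lambda$, with $a=0$ and $u_\lambda=\Gamma_\lambda^2b_\lambda=-\Gamma_\lambda m_\lambda$. Let $\lambda_1,\dots,\lambda_N$ be the resulting vectors, where $N\le p^{137q}$. We use the subscript $i$ for objects evaluated at $\lambda_i$.

Let $\lambda_i$ approximate $\lambda\in\Lambda$. By Lemma \ref{lem:filter}(b), their values of $A^{1/2}$, $H$ and $v$ differ by at most $p^{-12}$. To compare the means, put $d=m_\lambda-m_i$. Then
\[
\Gamma_\lambda d=(u_i-u_\lambda)+(\Gamma_i-\Gamma_\lambda)m_i,
\]
so $|\Gamma_\lambda d|\le2p^{-58}$. In the same way, $|\Gamma_id|\le2p^{-58}$. The Cauchy--Schwarz inequality gives
\[
|d|^2=d'm_\lambda-d'm_i
\le(\beta_\lambda\,d'\Gamma_\lambda d)^{1/2}+(\beta_i\,d'\Gamma_id)^{1/2}
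\le2p\,(2p^{-58}|d|)^{1/2}.
\]
Hence $|d|^3\le8p^{-56}$, and so $|d|\le p^{-12}$.

Together with \eqref{eq:three} and \eqref{eq:near}, this shows that each $z$ with $|z|\le p$ has an index $i\in\{1,\dots,N\}$ for which
\begin{equation}\label{eq:cell}
\dist(m_i+A_i^{1/2}z,\,S)\le p^{-9},\qquad v_i+z'H_iz\ge r^*-1.
\end{equation}
Let $K(z)$ be the least such index. It is measurable, because \eqref{eq:cell} defines a closed set for each $i$. For $|z|>p$, put $K(z)=0$, with the conventions $m_0=0$, $A_0=0$ and $B_0=I$.

\paragraph{Step 3: The prior.}
Now let $z$ and $Z$ be independent $N(0,I)$ vectors, and set
\[
K=K(z),\qquad \vartheta=m_K+A_K^{1/2}z,\qquad Y=\vartheta+Z.
\]
Always $|\vartheta|\le2p^2$ and $\dist(\vartheta,S)\le p^{-9}$. For each fixed $i$, define
\[
Y^{(i)}=m_i+A_i^{1/2}z+Z,\qquad U_i=B_iA_i^{1/2}z-(I-B_i)Z.
\]
These vectors are jointly Gaussian. Because $B_iA_i=I-B_i$, they are independent, and $U_i$ has covariance $I-B_i\preceq I$.

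The vector $\vartheta-U_K=m_K+(I-B_K)(Y-m_K)$ is a function of $(Y,K)$. Since $W\preceq I$, every estimator $\delta$ therefore satisfies
\begin{equation}\label{eq:bayes}
\E|\delta(Y)-\vartheta|_W^2\ \ge\ \E\big|U_K-\E[U_K\mid Y,K]\big|_W^2
\ \ge\ \E|U_K|_W^2-\E\big|\E[U_K\mid Y,K]\big|^2.
\end{equation}
For $|z|\le p$, the second expression for $H$ in Lemma \ref{lem:filter}(a) and \eqref{eq:cell} give
\[
\E\big[|U_K|_W^2\,\big|\,z\big]=z'H_Kz+v_K\ge r^*-1.
\]
As $\Pr(|z|>p)\le1/p$ and $r^*\le p$, we obtain $\E|U_K|_W^2\ge r^*-2$.

\paragraph{Step 4: The value of knowing the prices.}
Put $\psi_i(y)=\Pr(K=i\mid Y^{(i)}=y)$ and $\mu_i(y)=\E[U_i\mid Y^{(i)}=y,K=i]$. On $\{K=i\}$ we have $Y=Y^{(i)}$, and hence $\E[U_K\mid Y,K]=\mu_i(Y^{(i)})$.

Since $U_i$ and $Y^{(i)}$ are independent, the law of $U_i$ given $\{Y^{(i)}=y,K=i\}$ has density at most $1/\psi_i(y)$ with respect to its unconditional law. By Jensen's inequality,
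\[
\exp\{t'\mu_i(y)\}\le e^{|t|^2/2}/\psi_i(y)\qquad\text{for all }t\in\R^p.
\]
Taking $t=\mu_i(y)$ gives $|\mu_i(y)|^2\le2\log(1/\psi_i(y))$. The function $\varphi(x)=x\log(1/x)$ is concave, so
\[
\E\big|\E[U_K\mid Y,K]\big|^2
\le2\sum_{i=0}^N\E\,\varphi\big(\psi_i(Y^{(i)})\big)
\le2\sum_{i=0}^N\varphi\big(\Pr(K=i)\big)\le2\log(N+1).
\]
By \eqref{eq:bayes}, every estimator satisfies
\begin{equation}\label{eq:bayes2}
\E R(\delta,\vartheta)\ge r^*-2-2\log(N+1).
\end{equation}

\paragraph{Step 5: Return to the exact restrictions.}
Let $\mathcal B$ be the closed Euclidean ball of radius $\rho=3p^2$ about the origin. Given an estimator $\delta$, let $\bar\delta$ be its projection onto $\mathcal B$ in the norm $|\cdot|_W$. Projection does not increase the risk at points of $\mathcal B$.

Each value $x$ of $\vartheta$ is within $p^{-9}$ of some $\tilde x\in S\cap\mathcal B$. At either point the loss of $\bar\delta$ is at most $4\rho^2$. The total variation distance between $N(x,I)$ and $N(\tilde x,I)$ is at most $|x-\tilde x|/2$. Thus
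\[
R(\bar\delta,x)\le R(\bar\delta,\tilde x)+(4\rho+2\rho^2)p^{-9}\le\sup_{S}R(\delta,\cdot)+1.
\]
Applying \eqref{eq:bayes2} to $\bar\delta$ gives $\M(S)\ge r^*-3-2\log(N+1)\ge r^*-Cq\log p$. \qed

\subsection{Proof of Lemma \ref{lem:agg}}\label{pf:agg}

The argument follows \citet{Bellec}. By scaling, take $\sigma=1$, and write the data as $\theta+Z$.

\paragraph{Step 1: A deterministic bound.}
On the simplex, $\widehat R(\omega)$ equals $\frac12|\delta_\omega-\theta|_W^2$ plus an affine function of $\omega$. Hence $\delta_{\hat\omega}$ is unique, it depends continuously on the data, and for each vertex $e_i$,
\[
\widehat R(e_i)\ge\widehat R(\hat\omega)+\tfrac12|\delta_i-\delta_{\hat\omega}|_W^2.
\]
Also,
$\sum_j\hat\omega_j|\delta_j-\delta_{\hat\omega}|_W^2+|\delta_i-\delta_{\hat\omega}|_W^2=\sum_j\hat\omega_j|\delta_j-\delta_i|_W^2$.
Fixing $i$ and rearranging, we get
\begin{equation}\label{eq:agg}
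|\delta_{\hat\omega}-\theta|_W^2\le|\delta_i-\theta|_W^2+36\log(1/\pi_i)+\max_j\{\xi_j-36\log(1/\pi_j)\},
\end{equation}
where
$\xi_j=2Z'W(\delta_j-\delta_i)-2\tr\{W(M_i-M_j)\}-\frac12|\delta_j-\delta_i|_W^2$.

\paragraph{Step 2: An exponential moment.}
Write $W(\delta_j-\delta_i)=u(Z)=FZ+f$, where $F=W(M_i-M_j)$ has $\|F\|\le2$. Since $W^2\preceq W$,
\[
\xi_j\le2Z'u(Z)-2\tr F-\tfrac12|u(Z)|^2.
\]
Let $h=1/36$. The function
\[
|z|^2-4hz'u(z)+h|u(z)|^2=|z-2hu(z)|^2+(h-4h^2)|u(z)|^2
\]
is nonnegative. Its quadratic part is $z'(I+G)z$, where $G=-2h(F+F')+hF'F$. Here $\|G\|\le12h<1/2$ and $\|G\|_F\le6h\|F\|_F$. Gaussian integration gives
\[
\E e^{h\xi_j}\le e^{-2h\tr F}\det(I+G)^{-1/2}.
\]
As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log\det(I+G)\ge-4h\tr F+(h-36h^2)\|F\|_F^2=-4h\tr F.
\]
Thus $\E e^{h\xi_j}\le1$. By Jensen's inequality, the maximum in \eqref{eq:agg} has expectation at most $36\log\sum_j\pi_j\E e^{h\xi_j}\le0$. \qed

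\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\paragraph{Step 1: Conditioning on the pilot.}
The Gaussian vectors $Y_1$ and $Y+\sqrt p\,\zeta$ are uncorrelated. So $Y_1\sim N(\theta,\sigma^2I)$ is independent of $a$. With $u_\lambda=Q_\lambda\Gamma_\lambda^2s_\lambda(a)$,
\begin{equation}\label{eq:affine}
\delta_\lambda(y)=y-M_\lambda(y-a)-B_\lambda u_\lambda,\qquad
M_\lambda=B_\lambda(I-p^{-4}\Gamma_\lambda^2),\qquad\|M_\lambda\|\le1.
\end{equation}
The weights sum to $\sum_{k=1}^q2^{-k}\le1$, so Lemma \ref{lem:agg} applies conditionally on $a$. Fix $J$ and put $k=|J|$. Each entry of $\mathcal N_J(a)$ has a weight $\pi$ with
\[
\log(1/\pi)\le k\log2+k\log(eq/k)+138k\log p\le Ck\log(pq/k).
\]
The final conditional expectation does not increase the risk. Therefore
\begin{equation}\label{eq:up}
R(\hat\theta,\theta)\le
\E\min_{\lambda\in\mathcal N_J(a)}\E\big[|\delta_\lambda(Y_1)-\theta|_W^2\,\big|\,a\big]+Ck\log(pq/k).
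\end{equation}

\paragraph{Step 2: An inaccurate pilot.}
We have $\E|a-\theta|^2\le2p(1+p)+p/2\le4p^2$. The event $|a-\theta|>2p^{3/2}$ thus has probability at most $1/p$. On this event use $\lambda=0$, whose rule is the identity and has risk at most $p+1$. The contribution to the first term of \eqref{eq:up} is at most $2$.

\paragraph{Step 3: An accurate pilot.}
Suppose that $|a-\theta|\le2p^{3/2}$. Choose $\lambda$ supported in $J$ with $r(\lambda,\theta)\le r_J(\theta)+1\le p+1$. By \eqref{eq:Gamma},
\[
|u_\lambda|\le|\Gamma_\lambda s_\lambda(\theta)|+|a-\theta|\le p\sqrt{p+1}+2p^{3/2}\le p^4.
\]
So $\lambda$ has an approximant $\tilde\lambda\in\mathcal N_J(a)$. Lemma \ref{lem:filter}(b) gives
\[
\|M_\lambda-M_{\tilde\lambda}\|\le2p^{-12},\qquad
|B_\lambda u_\lambda-B_{\tilde\lambda}u_{\tilde\lambda}|\le2p^{-8}.
\]
The conditional $L^2$ norm of $Y_1-a$ is at most $p^4$. By \eqref{eq:affine}, the conditional $L^2$ distance between $\delta_\lambda(Y_1)$ and $\delta_{\tilde\lambda}(Y_1)$ is at most $4p^{-8}$.

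Raising the noise variance from $1$ to $\sigma^2$ multiplies the risk of an affine rule by at most $\sigma^2$. By Proposition \ref{prop:fixed}, the risk of $\delta_\lambda(Y_1)$ is at most $(1+1/p)(r_J(\theta)+4)\le r_J(\theta)+7$. The conditional risk of $\delta_{\tilde\lambda}(Y_1)$ is then at most $r_J(\theta)+8$. Substituting into \eqref{eq:up} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pinsker}}\label{pf:main}

Under \eqref{eq:norm}, the theorem follows by combining Theorems \ref{thm:lower} and \ref{thm:upper}.

In general, change coordinates by $\Omega^{-1/2}$ and divide the loss by $\kappa$. The restrictions remain quadratic, the covariance becomes $I$, and the loss matrix $W_0$ satisfies $0\preceq W_0\preceq I$. Put $W_1=(1-1/p)W_0$ and $W_2=I/p$. Then $W=W_1+W_2$ satisfies \eqref{eq:norm}, and $W\succeq W_0$.

For vectors $x_1,x_2$ and $\bar x=W^{-1}(W_1x_1+W_2x_2)$,
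\[
|x_1|_{W_1}^2+|x_2|_{W_2}^2=|\bar x|_W^2+|x_1-\bar x|_{W_1}^2+|x_2-\bar x|_{W_2}^2\ge|\bar x|_W^2.
\]
So, for any estimator $\delta$, the $W$-risk of $W^{-1}(W_1\delta+W_2Y)$ is at most the $W_0$-risk of $\delta$ plus $1$. Hence minimax risks under $W$ exceed those under $W_0$ by at most $1$. The estimator built for $W$ therefore has the required bound under $W_0$.

For the corollary, note that $\theta\in\Theta$ implies $S(\theta)\subset\Theta$, so $\M(S(\theta))\le\M(\Theta)$. This gives the first claim. With Theorem \ref{thm:lower}, it also gives the lower bound on $\M(\Theta)$ in \eqref{eq:formula}. The upper bound follows from Theorem \ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

In each part we give a finite set of points $\theta$ with $S(\theta)=\{\theta\}$. The oracle has zero risk at these points. Thus $\Delta(g)$ is at least the Bayes risk under the uniform prior on that set. Below, $\Phi$ is the standard normal distribution function, and $\Phi(-1)>1/7$.

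\paragraph{Part (a).}
Let $k=\lfloor q/2\rfloor-1$, so that $k\ge q/5$. Use the functions $\sum_ii^lx_i^2$ for $0\le l\le2k$ and the function $\sum_ix_i$. If $q$ is odd, add the zero function.

Let $\theta\ge0$ have a support $T$ of size $k$, and let $x\in S(\theta)$. Then $\sum_if(i)x_i^2=\sum_if(i)\theta_i^2$ for every polynomial $f$ of degree at most $2k$. The choice $f(i)=\prod_{j\in T}(i-j)^2$ shows that $x$ vanishes off $T$. Interpolation on $T$ then gives $|x_i|=\theta_i$, and the linear restriction gives $x=\theta$.

Take $k$ disjoint blocks of $n=\lfloor p/k\rfloor\ge\max(4,p/q)$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $\alpha=(\frac12\log n)^{1/2}$. Set all other coordinates to zero. The mutual information between the data and one of these locations is at most $\alpha^2/2$. By Fano's inequality, any estimate of that location is wrong with probability at least
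\[
1-(\alpha^2/2+\log2)/\log n\ge1/4.
\]
If the candidate nearest to an estimate of the block is wrong, the loss in the block is at least $\alpha^2/2$. The Bayes risk is therefore at least $k\log(n)/16\ge q\log(p/q)/80$.

\paragraph{Part (b).}
Let $n\ge2$ be the largest integer with $n(n+1)/2\le p$. Identify the first $n(n+1)/2$ coordinates of $x$ isometrically with a symmetric matrix $V$, under the Frobenius norm. Use
\[
g(x)=\Big(|x|^2,\ \tr V^3,\ \sum_iV_{ii}^2,\ \sum_i2^iV_{1i}\Big).
\]
Let $\alpha=(2n)^{-1/2}$. For $\varepsilon\in\{\pm1\}^n$, let $\theta_\varepsilon$ have $V=\alpha\varepsilon\varepsilon'$ and all other coordinates zero.

If $x\in S(\theta_\varepsilon)$, then $\tr V^3=|x|^3=(\alpha n)^3$. Equality in $\tr V^3\le\|V\|_F^3\le|x|^3$ forces $V=ww'$ with $|w|^2=\alpha n$, and forces the other coordinates to vanish. Next, $\sum_iw_i^4=\alpha^2n$ forces $w_i^2=\alpha$ for all $i$. The last restriction determines the signs in the first row of $V$, and these determine $V$. So $x=\theta_\varepsilon$.

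Fix the first $\lceil n/2\rceil$ signs at $+1$ and draw the others uniformly. Two such sign vectors at Hamming distance $d$ give parameters at squared distance $4d(n-d)/n\in[2d,4d]$. Even when all other signs are known, each free sign is thus misclassified with probability at least $\Phi(-1)$. If the candidate nearest to an estimate has $d$ wrong signs, the loss is at least $d/2$. The Bayes risk is at least $\lfloor n/2\rfloor/14\ge c_1\sqrt p$.

\paragraph{Part (c).}
Use $g(x)=(\sum_i(x_i^2-1)^2,\ \sum_i2^ix_i)$. Then $S(\theta)=\{\theta\}$ for each $\theta\in\{\pm1\}^p$. Under the uniform prior, each sign is misclassified with probability at least $\Phi(-1)$, and each such error costs at least $1$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}\label{pf:gap}

Write $\theta=(t,\alpha,\beta)\in\R\times\R^n\times\R^n$, put $L=2n^2$, and let
\[
g(\theta)=\big(t^2-1,\ |\alpha|^2-L(1+t),\ |\beta|^2-L(1-t)\big).
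\]
The zero set consists of two spheres, one with $(t,\beta)=(1,0)$ and one with $(t,\alpha)=(-1,0)$.

On the first sphere, take $\lambda=(-L/2,0,1)$. Up to a constant, $\lambda'g=|\beta|^2-\frac L2(t-1)^2$. Hence $s_\lambda(\theta)=0$, and \eqref{eq:explicit} gives $r(\lambda,\theta)\le n$. The second sphere is symmetric. By \eqref{eq:formula}, $\M(S)\le n+C\log p$.

The equal mixture of the uniform laws on the two spheres has mean zero and covariance $\operatorname{diag}(1,2nI_{2n})$. Under this prior, the best affine estimator has Bayes risk at least $2n\cdot2n/(2n+1)\ge2n-1$. \qed

\subsection{Proof of Theorem \ref{thm:reg}}\label{pf:reg}

The case $X=0$ is trivial. Otherwise scale to $\sigma=1$, and let $\bar R(\theta)<\infty$ be the claimed bound.

For $m\ge1$, add independent artificial data $\tilde y\sim N(\theta/m,I_p)$. In the augmented model, the least squares estimator is sufficient and has covariance $(X'X+m^{-2}I)^{-1}$. With $W=X'X$, we have $\kappa\le1$. Any estimator of $X\theta$ can be projected onto the range of $X$ and conditioned on the sufficient statistic, without increasing its risk. So minimax risks in the augmented model are at most $\M_X$. Theorem \ref{thm:main} therefore gives estimators $\hat\mu_m(y,\tilde y)$ with risk at most $\bar R(\theta)$ for all $\theta$.

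The bound at $\theta=0$ shows that $(\hat\mu_m)$ is bounded in $L^2$ of the standard Gaussian measure. Let $\hat\mu_\infty$ be the weak limit of a subsequence. Fix $\theta$ and a ball $\mathcal B\subset\R^{n+p}$. Let $f_\theta$ be the density of $N(X\theta,I_n)\otimes N(0,I_p)$. On $\mathcal B$, the ratio of the density of the augmented data to $f_\theta$ tends to $1$ uniformly. By weak lower semicontinuity,
\[
\int_{\mathcal B}|\hat\mu_\infty-X\theta|^2f_\theta\le\bar R(\theta).
\]
Let $\mathcal B$ increase to the whole space. Finally, define $\hat\mu(y)$ by averaging $\hat\mu_\infty(y,\tilde y)$ over $\tilde y\sim N(0,I_p)$. Jensen's inequality gives the result. \qed

\end{document}
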